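\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\title{A Sharp Criterion and the Exact Rate for Robust Escape of Strict Saddle Sets in Manifold Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which sets of strict saddles are escaped by randomly initialized projected gradient descent (PGD) on a Riemannian manifold, when escape is required to persist under $C^2$-small changes of the objective. Our criterion is necessary and sufficient. It covers every compact saddle set, whatever its geometry, and does not assume that the iterates converge. It is expressed by an exponent $\kappa$, defined by a min--max formula in the Hessian eigenvalues. For a compact connected strict critical submanifold of dimension at least two, $\kappa$ is the exact worst-case escape rate. If $\kappa>0$, all nearby objectives obey one exponential bound on the escape time. If $\kappa=0$, there are arbitrarily close $C^\infty$ objectives for which an open set of initial points never escapes. We apply the criterion to phase retrieval and rank-one tensor approximation, and show that the answer can change with the step size far below the usual stability limit.
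\end{abstract}

\section{Introduction}

Many nonconvex objectives in signal processing and machine learning have only two kinds of critical points, minimizers and strict saddles. The success of gradient descent on them is usually explained by a theorem of Lee et al.\ \cite{Lee16,Lee19} and Panageas and Piliouras \cite{PP}: a randomly initialized orbit converges to a strict saddle with probability zero. Recent versions allow line searches and vanishing steps, also on manifolds \cite{MB25,MB26}.

Saddles often come in continuous families. Hou, Li and Zhang \cite{HLZ} asked which conditions on such a family allow the projected gradient descent (PGD) to escape it. They gave a sufficient condition in terms of countably many strict critical submanifolds, and used Cantor-type examples to explore what might be necessary. Their theorem, like those above, concerns orbits that converge to a \emph{point}. A descent method can also approach a \emph{set} while drifting along it forever \cite{AMA,PdM}. Moreover, the saddle set that one can compute often belongs to a population objective, while the algorithm runs on a nearby empirical one, as in the phase retrieval problem of \cite{HLZ}. One would therefore like to know whether the PGD leaves a neighborhood of the set for all nearby objectives, and how fast.

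The main contribution of this paper is an exact answer. Let $\lambda_1(p)\le\dots\le\lambda_n(p)$ be the Hessian eigenvalues on a compact saddle set $K$, and let $\alpha$ be the step size. We consider
\[
 \kappa(K)=\min_{\pi}\ \max_{k}\ \int_K\sum_{i\le k}\log\bigl(1-\alpha\lambda_i(p)\bigr)\,d\pi(p),
\]
where $\pi$ runs over probability measures on $K$, and $k$ runs over $0$, $n$ and the indices with $\lambda_k<\lambda_{k+1}$ throughout $K$. We prove that $K$ is escaped for all nearby objectives if and only if $\kappa$ is positive on each \emph{core} of $K$. A core is a maximal connected part of $K$ on which the objective is constant and the Hessian has at least two zero eigenvalues. On a core, $\kappa$ is also the exact worst-case exponential rate of escape. Thus countability and smoothness of the saddle set play no role, while uniformly negative curvature is not enough. When the eigenvalues cross, the decisive quantity is a determinant, which may involve the positive eigenvalues as well.

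There is a related literature on stochastic methods that does treat convergence to sets \cite{Ben,HKKM,MHKC}. It rests on a uniform splitting into unstable and other directions. For instance, \cite{MHKC} assumes that all negative eigenvalues are bounded away from zero along the set. For deterministic descent, Du et al.\ \cite{Du} showed that escape from a chain of saddles can take a time exponential in the dimension. Mu\c sat and Boumal \cite[Remark 2.7]{MB26} observed that a product of linear maps with different unstable directions need not be unstable. We know of no published necessary and sufficient condition, or exact worst-case rate, for general strict saddle sets.

Our proofs draw on smooth dynamics. The use of unstable Jacobians to estimate escape rates goes back to Bowen and Ruelle \cite{BR} and Young \cite{Young}. The principle that expansion rates can be averaged by a small perturbation, unless a dominated splitting separates them, comes from Ma\~n\'e \cite{Mane}, Bonatti, D\'iaz and Pujals \cite{BDP}, and Bochi and Bonatti \cite{BB}. Those works perturb general diffeomorphisms along periodic orbits. A descent method has no nontrivial periodic orbit, and we may only perturb its objective. We instead thicken an arbitrary core into a critical surface, and place on it an invariant spiral of the kind used in \cite{AMA,PdM}. We then obtain exact cancellation along the spiral from symmetric changes of the Hessian.

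The paper proceeds as follows. Section \ref{sec:main} gives the definitions and the main results. Section \ref{sec:escape} proves the escape statements, and Section \ref{sec:trap} constructs the objectives that show their sharpness. Section \ref{sec:app} contains applications, and Section \ref{sec:end} discusses what remains open.

\section{The projected gradient descent and robust escape of strict saddle sets}\label{sec:main}

\subsection{Projected gradient descent on the manifold}
Let $\M$ be a smooth Riemannian manifold of dimension $n$ without boundary. Let $R$ be a smooth retraction, so that $R_z(0)=z$ and $DR_z(0)=I$. For a fixed $\alpha>0$, the PGD for a $C^2$ objective $g$ is
\[
 z_{j+1}=\varphi_g(z_j):=R_{z_j}\bigl(-\alpha\grad g(z_j)\bigr).
\]
The map $\varphi_g$ is $C^1$, and on compact sets it depends continuously in $C^1$ on $g\in C^2$. At a critical point, $D\varphi_g=I-\alpha\Hess g$.

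We fix $f\in C^2(\M)$ and write $\lambda_1(p)\le\dots\le\lambda_n(p)$ for the eigenvalues of $H(p)=\Hess f(p)$. A \emph{strict saddle} is a critical point with $\lambda_1<0$. Throughout, $K$ is a nonempty compact set of strict saddles of $f$, and
\begin{equation}\label{eq:step}
 \alpha\lambda_n(p)<1\qquad\text{for all }p\in K.
\end{equation}
The norm $\|\cdot\|_{C^2}$ is taken over a fixed compact neighborhood of $K$. For an open set $U$ and $m\le\infty$, put
\[
 V_m(g,U)=\vol\{z:\ \varphi_g^j(z)\in U\text{ for all integers }0\le j\le m\}.
\]
For an initial point with bounded density, the probability of remaining in $U$ for the first $m$ steps is at most a constant times $V_m(g,U)$.

\begin{definition}[Robust escape]
The set $K$ is \emph{robustly escaped} if there are an open set $U\supset K$ and $\eps>0$ such that $V_\infty(g,U)=0$ for every $C^2$ function $g$ with $\|g-f\|_{C^2}<\eps$.
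\end{definition}

\subsection{The escape exponent}

\begin{definition}[Gaps and escape exponent]
Set $\lambda_0=-\infty$ and $\lambda_{n+1}=+\infty$. An index $k\in\{0,\dots,n\}$ is a \emph{gap} of $K$ if $\lambda_k<\lambda_{k+1}$ everywhere on $K$. With $L_k(p)=\sum_{i=1}^k\log(1-\alpha\lambda_i(p))$, the \emph{escape exponent} is
\begin{equation}\label{eq:kappa}
 \kappa(K)=\min_{\pi}\ \max_{k\text{ a gap of }K}\ \int_K L_k\,d\pi ,
\end{equation}
where $\pi$ runs over the probability measures on $K$.
\end{definition}

Since $L_0=0$, we have $\kappa\ge0$. Only finitely many integrals appear, so by Carath\'eodory's theorem the minimum is attained by a finitely supported measure.

\begin{definition}[Flat sets and cores]
The set $K$ is \emph{flat} if it is connected, $f$ is constant on it, and $\dim\ker H(p)\ge2$ for all $p\in K$. The \emph{cores} of a general $K$ are its maximal flat subsets, that is, the connected components of the sets $\{p\in K: f(p)=c,\ \dim\ker H(p)\ge2\}$, $c\in\R$.
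\end{definition}

Every compact connected strict critical submanifold of dimension at least two is flat. In general a flat set need not contain any arc.

\begin{lemma}\label{lem:gaps}
Let $K$ be flat. There are consecutive gaps $k_-<k_+$ such that $\lambda_{k_-}<0<\lambda_{k_++1}$ on $K$, and the maximum in \eqref{eq:kappa} is attained at $k_-$ or $k_+$. If $k_1$ is the smallest nonzero gap, then $\kappa(K)>0$ if and only if $L_{k_1}>0$ everywhere on $K$.
\end{lemma}

\begin{proof}
Let $k$ be a gap. Zero is an eigenvalue at each point, so exactly one of $\lambda_{k+1}\le0$ and $\lambda_k\ge0$ holds there. Both conditions are closed, so one of them holds on all of $K$. The gap $0$ is of the first kind, the gap $n$ is of the second, and gaps of the first kind precede those of the second. Let $k_-$ be the last of the first kind and $k_+$ the first of the second.

The terms of $L_k$ are positive for $i\le k_-$ and negative for $i>k_+$, which proves the claim about the maximum. If $k_->0$, then $L_{k_1}>0$ on $K$ and $\kappa>0$. If $k_-=0$, then $k_1=k_+$ and $\kappa=\max\{0,\min_KL_{k_1}\}$.
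\end{proof}

\subsection{Main results}

\begin{theorem}[Exact escape rate]\label{thm:rate}
Let $K$ be a compact set of strict saddles satisfying \eqref{eq:step}, and let $\kappa=\kappa(K)$.
\begin{enumerate}
\item For every $\delta>0$ there are an open set $U\supset K$ and constants $\eps,C>0$ such that
\[
 V_m(g,U)\le Ce^{-(\kappa-\delta)m}
\]
for all integers $m\ge0$ and all $C^2$ functions $g$ with $\|g-f\|_{C^2}<\eps$.
\item Suppose $K$ is flat. For every $\delta,\eps>0$ and every open $U\supset K$, there are a $C^\infty$ function $g$ with $\|g-f\|_{C^2}<\eps$ and a constant $c>0$ such that
\[
 V_m(g,U)\ge ce^{-(\kappa+\delta)m}\qquad\text{for all integers }m\ge0 .
\]
\item Suppose $K$ is flat and $\kappa=0$. Then $g$ in part 2 can be chosen so that all orbits from a nonempty open set stay in $U$ forever. Their limit set is a circle of strict saddles of $g$.
\end{enumerate}
\end{theorem}

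\begin{theorem}[Criterion for robust escape]\label{thm:crit}
Let $K$ be any compact set of strict saddles satisfying \eqref{eq:step}. The following are equivalent:
\begin{enumerate}
\item[(a)] $K$ is robustly escaped;
\item[(b)] $\kappa(K')>0$ for every core $K'$ of $K$;
\item[(c)] for every core $K'$ of $K$, with smallest nonzero gap $k_1$,
\[
 \prod_{i=1}^{k_1}\bigl(1-\alpha\lambda_i(p)\bigr)>1\qquad\text{for all }p\in K' .
\]
\end{enumerate}
\end{theorem}

We record two consequences. The \emph{index} of a critical point is the number of negative eigenvalues of its Hessian.

\begin{corollary}
If the index is constant on each core of $K$, then $K$ is robustly escaped. This always holds when $n\le3$.
\end{corollary}

\begin{proof}
A constant index $k$ is a gap with $L_k>0$. If $n\le3$, every point of a core has index one.
\end{proof}

\begin{corollary}\label{cor:morse}
Suppose the criterion fails. For every open $U\supset K$ and $\eps>0$ there is $v>0$ with the following property. For each finite $m$, some Morse function $g$ with $\|g-f\|_{C^2}<\eps$ has $V_m(g,U)\ge v$. If $\M=\R^n$, then $g$ can be a polynomial.
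\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:rate}(3) to a core with $\kappa=0$, and let $v$ be the volume of a small closed ball in the trapped open set. The first $m$ images of this ball are compact subsets of $U$. They stay in $U$ for all sufficiently $C^2$-close objectives, among which the stated functions are dense.
\end{proof}

\begin{remark}
If preimages of null sets under $\varphi_f$ are null, as for compact $\M$ and small $\alpha$, the criterion gives $\Pr(\dist(z_j,K)\to0)=0$ for every absolutely continuous initialization. It is not necessary for escape with one fixed objective. For example, bounded descent orbits of an analytic function on $\R^n$ converge \cite{AMA}, so the pointwise theorems apply to them. Corollary \ref{cor:morse} shows what failure of the criterion means for such objectives: there is no locally uniform bound on the escape time.
\end{remark}

\section{Escape when the exponent is positive}\label{sec:escape}

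\subsection{The volume estimate}
Orbits near $K$ move slowly, so they can follow only a few different routes along $K$. We bound the volume of the orbits that follow each route.

\begin{proof}[Proof of Theorem \ref{thm:rate}(1)]
Fix a small $\eta>0$. The constants in $O(\cdot)$ below do not depend on $\eta$. For $q\in K$, let $x_q$ be normal coordinates associated with an orthonormal eigenbasis of $H(q)$, ordered by increasing eigenvalue. Put $A_q=\diag(1-\alpha\lambda_i(q))$. By \eqref{eq:step}, $A_q$ and $A_q^{-1}$ are uniformly bounded.

For a gap $k$, the span of the first $k$ eigenvectors depends continuously on $q\in K$. We can therefore choose $r,\eps>0$ so that the following hold on the ball $B(0,2r)$.
\begin{itemize}
\item If $q\in K$ and $\|g-f\|_{C^2}<\eps$, then $x_q\circ\varphi_g\circ x_q^{-1}-A_q$ is $\eta$-Lipschitz.
\item If $q,q'\in K$ and $\dist(q,q')\le4r$, then $x_{q'}\circ x_q^{-1}$ is the sum of an $\eta$-Lipschitz map and an orthogonal linear map that preserves $\R^k\times\{0\}$ for every gap $k$.
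\end{itemize}
Take a finite $r$-net $Q\subset K$ and an integer $T\ge1$ with $\log|Q|\le\eta T$. Choose $U$ within distance $r/2$ of $K$. Shrink $U$ and $\eps$ until $\varphi_g$ moves each point of $U$ by less than $r/(2T)$.

Given $z_0,\dots,z_m\in U$, choose a point of $Q$ within $3r/2$ of $z_{iT}$, and call it $q_j$ for $iT\le j<(i+1)T$. Then
\begin{equation}\label{eq:route}
 z_j,\ z_{j+1}\in B(q_j,2r)\qquad(0\le j\le m).
\end{equation}
At most $|Q|e^{\eta m}$ routes $(q_j)_{j\le m}$ occur. Fix one, and let $X$ be the open set of initial points whose orbits satisfy \eqref{eq:route}. Applying \eqref{eq:kappa} to the empirical measure of $q_0,\dots,q_{m-1}$ gives a gap $k$ with
\[
 \sum_{j<m}L_k(q_j)\ge m\kappa .
\]
We claim that $\vol X\le C\exp(-m\kappa+O(\eta)m)$. If $k=0$, then $m\kappa=0$ and the claim is trivial. Assume $k\ge1$.

For two orbits from $X$, the differences $\Delta_j=x_{q_j}(z_j)-x_{q_j}(\tilde z_j)$ satisfy
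\[
 \Delta_{j+1}=\Omega_jA_{q_j}\Delta_j+O(\eta|\Delta_j|),
\]
where $\Omega_j$ is orthogonal and preserves the splitting $\R^k\times\R^{n-k}$. Write $\Delta=(\Delta',\Delta'')$ in this splitting. The first $k$ entries of $A_q$ exceed the others by a fixed amount. For small $\eta$, the cone $|\Delta''|\le|\Delta'|$ is therefore invariant. In this cone,
\begin{equation}\label{eq:cone}
 \Delta_{j+1}'=B_j\Delta_j'+O(\eta|\Delta_j'|),\qquad |\det B_j|=e^{L_k(q_j)},\qquad \|B_j^{-1}\|=O(1),
\end{equation}
where $B_j$ is the first block of $\Omega_jA_{q_j}$.

Consider a slice of $X$ on which the last $n-k$ coordinates of $x_{q_0}$ are fixed. Let $D_j\subset\R^k$ be the set of the first $k$ coordinates, in the chart $x_{q_j}$, of its $j$th image. Any two points of the slice have their difference in the cone. By \eqref{eq:cone}, the dynamics induces a bijection $D_j\to B_j^{-1}D_{j+1}$ whose inverse is $(1+O(\eta))$-Lipschitz. In $k$-dimensional outer measure,
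\[
 |D_j|\le e^{-L_k(q_j)+O(\eta)}|D_{j+1}| .
\]
Since $D_m\subset B(0,2r)$, iteration and Fubini's theorem prove the claim. We sum over routes and take $\eta$ small compared with $\delta$.
\end{proof}

\subsection{A closer look at orbits that do not converge}
The next lemma explains why only cores matter. It is a version for descent methods of the convergence theorem of Hale and Raugel \cite{HR}.

\begin{lemma}\label{lem:corank}
Let $g\in C^2$, and let $(z_j)$ stay in a compact set and satisfy
\begin{equation}\label{eq:descent}
 g(z_{j+1})\le g(z_j)-c|\grad g(z_j)|^2,\qquad \dist(z_j,z_{j+1})\le C|\grad g(z_j)|
\end{equation}
with $c,C>0$. Then its limit set $\omega$ is a compact connected set of critical points on which $g$ is constant. If $\omega$ is not a point, then $\dim\ker\Hess g\ge2$ everywhere on $\omega$.
\end{lemma}

\begin{proof}
The values $g(z_j)$ decrease to a limit $g_\infty$, so the gradients and the step lengths tend to zero. This gives the first assertion.

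Suppose that $\omega$ is not a point and that the kernel at some $p\in\omega$ has dimension at most one. As $p$ is not an isolated critical point, the dimension is one. By the implicit function theorem, the critical points near $p$ lie on a $C^1$ curve. A compact connected metric space with more than one point has nontrivial compact connected subsets of arbitrarily small diameter through each of its points. Hence $\omega$ contains a short subarc $N$ of this curve, along which $\ker\Hess g=TN$.

Work in a chart around an interior point $q$ of $N$. For $z$ near $q$, let $q'$ be a nearest point of $N$. Then $z-q'\perp T_{q'}N$, so $|\grad g(z)|\ge c'|z-q'|$, while $|g(z)-g_\infty|\le C'|z-q'|^2$. Put $e_j=g(z_j)-g_\infty$. Whenever $z_j$ is near $q$, these bounds and \eqref{eq:descent} give
\[
 \dist(z_j,z_{j+1})\le C''\bigl(\sqrt{e_j}-\sqrt{e_{j+1}}\bigr).
\]
Starting from an iterate close enough to $q$, the orbit therefore stays near $q$ and has finite length. It converges, which is a contradiction.
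\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Lemma \ref{lem:gaps} shows that (b) and (c) are equivalent. If (b) fails, Theorem \ref{thm:rate}(3), proved in Section \ref{sec:trap}, shows that (a) fails. It remains to deduce (a) from (c).

Let $U$ be a small neighborhood of $K$ and let $g$ be close to $f$. By \eqref{eq:step}, $\varphi_g$ is a local diffeomorphism on $U$. For $z\in U$, the Hessian of $g\circ R_z$ near $0$ is close to $H(p)$ at a nearby $p\in K$. Taylor's formula then gives \eqref{eq:descent}, with $c=\alpha/2$, for orbits in $U$. All critical points of $g$ in $\overline U$ are strict saddles satisfying \eqref{eq:step}.

We claim that, for $U$ and $\|g-f\|_{C^2}$ small enough, the limit set $\omega$ of every orbit that stays in $U$ has the property
\begin{equation}\label{eq:P}
 \lambda_k^g<\lambda_{k+1}^g\ \text{ and }\ L_k^g>0\ \text{ on }\omega,\quad\text{for some }k\ge1 ,
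\end{equation}
where the superscript refers to $\Hess g$. If $\omega$ is a point, we take $k$ to be its index. If the claim were false, there would thus be $g_i\to f$ and nontrivial limit sets $\omega_i$ that approach $K$ and violate \eqref{eq:P}. A subsequence of $(\omega_i)$ converges in the Hausdorff metric. By Lemma \ref{lem:corank} its limit is flat for $f$, so it lies in a core. By (c), the strict inequalities \eqref{eq:P} hold for $f$ on this core. They then hold for $g_i$ on $\omega_i$ for large $i$ in the subsequence, a contradiction.

Consequently each such $\omega$ lies in one of the countably many compact sets
\[
 Z_{k,l}=\{p\in\overline U:\ \grad g(p)=0,\ \lambda^g_{k+1}(p)-\lambda^g_k(p)\ge1/l,\ L^g_k(p)\ge1/l\}.
\]
If $Z_{k,l}$ is nonempty, its exponent for $g$ is at least $1/l$. By Theorem \ref{thm:rate}(1), it has a neighborhood in which only a null set of orbits stays forever. Every orbit that stays in $U$ enters one of these null sets. Their preimages under iterates of $\varphi_g|_U$ are null, so $V_\infty(g,U)=0$.
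\end{proof}

\section{Constructing the slowest objectives}\label{sec:trap}

In this section $K$ is flat and $f=0$ on $K$. We perturb $f$ three times. The first perturbation creates a critical surface, the second averages the expansion rates along a loop in it, and the third makes the PGD run around this loop forever. All three are small in $C^2$ on the whole of $\M$.

\subsection{From a flat set to a critical surface}

\begin{lemma}\label{lem:surface}
For every $\eta>0$ there are a $C^\infty$ function $g_0$ with $\|g_0-f\|_{C^2}<\eta$ and a connected smooth embedded surface $\Sigma$, not necessarily closed, which consists of critical points of $g_0$ and is within Hausdorff distance $\eta$ of $K$.
\end{lemma}

\begin{proof}
We work at a scale $\rho\to0$, and all $o(1)$ terms are uniform over $K$. In normal coordinates on a ball of radius $10\rho$, rescaled by $1/\rho$, the metric converges smoothly to the Euclidean one. Call a function $u$ \emph{negligible} on a set if $\rho^{-2}|u|+\rho^{-1}|\grad u|+\|\Hess u\|=o(1)$ there. Multiplication by a cutoff at scale $\rho$ preserves this property.

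\emph{Step 1: a tree.} Let $Q$ be a maximal $\rho$-separated subset of $K$. Since $K$ is connected, so is the graph that joins points of $Q$ at distance less than $2\rho$. A spanning tree of $Q$ of minimal total length therefore has geodesic edges with lengths in $[\rho,2\rho)$. If $ab$ and $ac$ are edges, minimality gives $\dist(b,c)\ge\max\{\dist(a,b),\dist(a,c)\}$. Adjacent edges thus make an angle of at least $\pi/3-o(1)$.

If $ab$ is an edge and $c$ is another vertex, minimality gives $\max\{\dist(a,c),\dist(b,c)\}\ge\dist(a,b)$. For nearby vertices, in rescaled coordinates, this implies
\[
 \langle a-c,b-c\rangle\ge\tfrac12-o(1).
\]
The left side equals $|c-\frac{a+b}2|^2-\frac14|a-b|^2$, so $c$ is at distance more than $1/5$ from the edge $ab$. Now let $ab$ and $cd$ be edges without a common vertex. The affine function $x\mapsto\langle a-x,b-x\rangle-\langle c-x,d-x\rangle$ is at most $-\frac12+o(1)$ on $ab$ and at least $\frac12-o(1)$ on $cd$. If the two edges are at distance $s$, its gradient has length at most $2(s+2)+o(1)$. Hence $2s(s+2)\ge1-o(1)$, and again $s>1/5$.

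\emph{Step 2: the vertices.} For $q\in Q$ with normal coordinates $x$, the function $f-\frac12\langle x,H(q)x\rangle$ is negligible on $B(q,10\rho)$. Let $v$ be the unit direction of an edge at $q$. The other endpoint is critical, so $|H(q)v|\le\eps_\rho$ for some positive $\eps_\rho=o(1)$. Obtain $H_q$ from $H(q)$ by setting to zero all eigenvalues of modulus at most $\sqrt{\eps_\rho}$. Then $N_q=\ker H_q$ has dimension at least two, and $\dist(v,N_q)\le\sqrt{\eps_\rho}$. Using cutoffs in the disjoint balls $B(q,\rho/5)$, we change $f$ by a negligible function to obtain $f_1$ with
\[
 f_1=\tfrac12\langle x,H_qx\rangle\qquad\text{on }B_q:=B(q,\rho/10).
\]

\emph{Step 3: the edges.} Let $qq'$ be an edge of length $l$. Rotate the normal coordinates at $q$ so that the first axis lies in $N_q$ and is $o(1)$-close to the edge. Do the same at $q'$, and translate that chart so that $q'=(l,0)$. The axes can be chosen so that the two charts differ by $o(1)$ in the rescaled $C^2$ norm. Interpolating between them gives a chart $(s,y)\in\R\times\R^{n-1}$ that equals the first for $s\le\rho/4$ and the second for $s\ge l-\rho/4$.

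In these coordinates $H_q=0\oplus S_0$ and $H_{q'}=0\oplus S_1$, where $S_0,S_1$ are singular and $S_1-S_0=o(1)$. Choose unit vectors $e_i\in\ker S_i$ with $\langle e_0,e_1\rangle\ge0$. Let $\beta(s)$ increase smoothly, at scale $\rho$, from $0$ at $\rho/4$ to $1$ at $l-\rho/4$. Let $e(s)$ be the normalization of $(1-\beta)e_0+\beta e_1$, and set
\[
 \widetilde S=(1-\beta)S_0+\beta S_1,\qquad S=(I-ee^\top)\widetilde S(I-ee^\top),\qquad F(s,y)=\tfrac12\langle y,S(s)y\rangle .
\]
Since $S_ie_j=o(1)$ for all $i,j$, the vector $\widetilde Se$ and its rescaled derivatives are $o(1)$. So are $S-S_0$ and its rescaled derivatives. Thus $F-f_1$ is negligible on the tube
\[
 \{\rho/20<s<l-\rho/20,\ |y|<\rho/100\}.
\]
It vanishes where the tube meets $B_q\cup B_{q'}$, and in particular near both ends.

By Step 1, the tubes are pairwise disjoint, and each meets only the balls of its own endpoints. In each tube we add to $f_1$ the function $F-f_1$, multiplied by a cutoff in $y$ that equals one for $|y|\le\rho/200$. The result is $o(1)$-close to $f$ in $C^2$. Differentiating $Se=0$ gives $\langle e,S'e\rangle=0$. The new critical set therefore contains the strips $\{(s,re(s)):|r|<\rho/300\}$ in the tubes, as well as the balls $N_q\cap B_q$. Near $q$, each strip is a planar subset of $N_q$.

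\emph{Step 4: joining the strips.} If $\dim N_q=2$, the disc $N_q\cap B(q,\rho/12)$ joins the strips at $q$ into a surface. If $\dim N_q\ge3$, take a small two-dimensional disc around $q$ in $N_q$. Prolong the center lines of the strips by disjoint arcs in $N_q\cap B_q$ to the boundary of this disc, and thicken the arcs to thin bands that attach smoothly at both ends. The union of the strips, discs and bands is the required surface $\Sigma$. The function is already smooth near $\overline\Sigma$, and we smooth it elsewhere with an arbitrarily small $C^2$ error.
\end{proof}

\subsection{Averaging the expansion rates}
Where two eigenvalues coincide, their eigenvectors can be exchanged by a rotation. We use this to make each direction visit several eigenvalues in turn.

\begin{lemma}\label{lem:mix}
For every $\eta>0$ there is a $C^\infty$ function $g_1$ with $\|g_1-f\|_{C^2}<\eta$ and the following properties.
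\begin{enumerate}
\item There is an embedded annulus $\sigma(\theta,r)$, $\theta\in\R/\mathbb Z$, $|r|<r_0$, of critical points of $g_1$ in the $\eta$-neighborhood of $K$. In a smooth orthonormal frame $b_1,\dots,b_{n-2}$ of its normal bundle, the normal Hessian is a matrix $S(\theta)$ independent of $r$.
\item There are a smooth $2$-periodic orthogonal matrix $\Omega(\theta)$ of size $n-1$ and smooth $1$-periodic functions $\mu_a<1/\alpha$ such that $0\oplus S=\Omega\diag(\mu_1,\dots,\mu_{n-1})\Omega^\top$.
\item The averages $\chi_a=\int_0^1\log(1-\alpha\mu_a)\,d\theta$ satisfy $\sum_a\max\{\chi_a,0\}\le\kappa+\eta$. If $\kappa=0$, then all $\chi_a$ are negative.
\end{enumerate}
\end{lemma}

\begin{proof}
Delete two zeros from the spectrum of $H(p)$. The remaining ordered eigenvalues are the continuous functions $\nu_a=\min\{\lambda_a,0\}+\max\{\lambda_{a+2},0\}$, $1\le a\le n-2$. Put $\nu_0=0$, and call $\nu_0,\dots,\nu_{n-2}$ the \emph{tracks}. With $k_\pm$ from Lemma \ref{lem:gaps}, the \emph{middle} tracks are those indexed by
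\[
 \mathcal I=\{0\}\cup\{k_-+1,\dots,k_+-2\}.
\]
Together with one more zero, they are the eigenvalues $\lambda_i$ with $k_-<i\le k_+$.

Join two middle tracks if they are equal at some point of $K$. We claim that this graph is connected. Two tracks that never meet are strictly ordered on the connected set $K$. Two tracks that meet lie on the same side of any track from another component. The components are therefore totally ordered. If there were several, the lowest would produce a gap strictly between $k_-$ and $k_+$, which is impossible. It follows that the transpositions of joined tracks generate all permutations of $\mathcal I$.

Let $\pi=\sum_iw_i\delta_{p_i}$ attain \eqref{eq:kappa}. Place one label on each track, and form a finite cyclic list of stops as follows. For every $i$ and each of the $|\mathcal I|$ cyclic shifts of the middle labels, include a \emph{rest} at $p_i$ with weight $w_i/|\mathcal I|$. Between consecutive rests, include \emph{switches}, at points where two middle tracks meet, whose transpositions turn one assignment of labels into the next. Each middle label then rests on each middle track at $p_i$ with weight $w_i/|\mathcal I|$.

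Fix a small $\eta_1>0$ and put $\eta_2=\sqrt{\eta_1}$. Apply Lemma \ref{lem:surface} with a sufficiently small tolerance. We can represent the stops by distinct points of $\Sigma$ at which the normal Hessian has eigenvalues within $\eta_1$ of the corresponding values $\nu_a$. Diffeomorphisms of a connected surface act transitively on finite lists of distinct points. Hence there is an embedded closed disc in $\Sigma$ whose boundary passes through these points in the prescribed cyclic order.

Parametrize this boundary by $\theta\in\R/\mathbb Z$ so that, outside a set of measure $\eta_1$, it lies in very short arcs around the rests, in proportion to their weights. Extend $\theta$ to coordinates $(\theta,r)$ on an annulus in $\Sigma$. The normal bundle of $\Sigma$ is trivial near the disc, which gives the frame $b_a$. Let $S_0(\theta)$ be the normal Hessian of $g_0$ at $r=0$.

Symmetric matrices with a repeated eigenvalue form a set of codimension two. A change of size at most $\eta_1$ thus turns $S_0+\eta_2I$ into a smooth loop with simple spectrum. Its eigenlines and ordered eigenvalues are smooth and $1$-periodic. Together with one additional axis of eigenvalue zero, they represent the tracks along the loop.

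At each switch, the two eigenvalues concerned differ by $O(\eta_2)$. On a short interval there, change one of them, other than the zero track, by $O(\eta_2)$ so that they agree on a subinterval. Keep all eigenlines unchanged. This defines $S(\theta)$. Each label follows the eigenline of its current track, except on these subintervals, where the two lines concerned rotate smoothly through a right angle in their plane. The labelled lines remain orthogonal eigenlines of $0\oplus S$, and each returns to itself after one turn. Unit vectors along them return up to sign. They form the columns of $\Omega$, and part 2 follows.

A label on a track $b\notin\mathcal I$ has average
\[
 \int\log\bigl(1-\alpha(\nu_b+\eta_2)\bigr)\,d\pi+O(\eta_1),
\]
and every middle label has average
\[
 \frac1{|\mathcal I|}\sum_{b\in\mathcal I\setminus\{0\}}\int\log\bigl(1-\alpha(\nu_b+\eta_2)\bigr)\,d\pi+O(\eta_1).
\]
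The labels on tracks $b>k_+-2$ have negative averages. Consequently
\[
 \sum_a\max\{\chi_a,0\}\le\int L_{k_-}\,d\pi+\max\Bigl\{\int(L_{k_+}-L_{k_-})\,d\pi,\,0\Bigr\}+O(\eta_1)=\kappa+O(\eta_1).
\]
If $\kappa=0$, then $k_-=0$ and $\int L_{k_+}d\pi\le0$. Also $|\mathcal I|\ge2$, because $\lambda_1<0$. Every middle average is then at most $-c\eta_2+O(\eta_1)<0$. This proves part 3.

Finally, in the coordinates $\exp_{\sigma(\theta,r)}(\sum y_ab_a)$, consider the function $g_0|_\Sigma+\frac12\langle y,S(\theta)y\rangle$, where $g_0|_\Sigma$ is a constant. Its difference from $g_0$ vanishes to first order on the circle $\{r=0,\ y=0\}$ and has Hessian $O(\eta_2)$ there. Cutting off this difference in a sufficiently thin neighborhood of the circle costs $O(\eta_2)$ in $C^2$. This defines $g_1$, and part 1 holds after shrinking $r_0$.
\end{proof}

\subsection{An invariant spiral}
An orbit will take many steps to go around the annulus, so any leakage between the labelled directions can be amplified exponentially. We remove the harmful leakage exactly, by making the linearized PGD triangular. Set
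\[
 \Gamma(t)=\sigma(t,1/t),\qquad h(t)=e^{-\sqrt t}.
\]

\begin{lemma}\label{lem:spiral}
There are $C^\infty$ functions $g$, arbitrarily $C^2$-close to $g_1$ and equal to it to infinite order on the circle $\sigma(\cdot,0)$, with the following property. There are coordinates $(t,y)\in\R\times\R^{n-1}$ around $\Gamma$ in which, for large $t$ and $|y|\le t^{-4}$, the map $\varphi_g:(t,y)\mapsto(t^+,y^+)$ has bounded derivatives of each positive order and
\begin{equation}\label{eq:normal}
 t^+=t+h(t)+O(|y|),\qquad y^+=T(t)y+O(|y|^2).
\end{equation}
Here $T(t)$ is upper triangular, and $T(t)=\diag(1-\alpha\mu_a(t))+O(h(t))$.
\end{lemma}

\begin{proof}
Let $E_0$ be the unit tangent of $\Gamma$ and let $b_0$ be its unit normal within the annulus. Put $(E_1,\dots,E_{n-1})=(b_0,\dots,b_{n-2})\,\Omega(t)$. This gives an orthonormal frame with bounded derivatives, in which
\[
 \Hess g_1(\Gamma(t))=\diag(0,\mu_1(t),\dots,\mu_{n-1}(t)).
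\]
Successive turns of $\Gamma$ are at distance of order $t^{-2}$. For large $t_0$, the map $(t,y)\mapsto\exp_{\Gamma(t)}(\sum y_aE_a(t))$ is therefore a chart on $\{t>t_0,\ |y|<t^{-3}\}$. It and its local inverses have bounded derivatives of each order.

Define
\[
 G(t)=-\alpha^{-1}R_{\Gamma(t)}^{-1}\bigl(\Gamma(t+h(t))\bigr),\qquad u(t)=-\int_t^\infty\langle G(s),\Gamma'(s)\rangle\,ds .
\]
Then $G$, $u'$ and all their derivatives are $O(h)$, and $u=O(\sqrt t\,h)$. Let $B(t)$ be a symmetric matrix, to be chosen below, which is $O(h)$ together with all its derivatives. Set
\[
 g=g_1+\beta(t,y)\Bigl(u(t)+\sum_{a=1}^{n-1}\langle G(t),E_a(t)\rangle y_a+\tfrac12\langle y,B(t)y\rangle\Bigr).
\]
The cutoff $\beta$ is supported in the chart, equals one for $t\ge t_0+1$ and $|y|\le t^{-3}/2$, and has derivatives of polynomial growth in $t$. Every derivative of $g-g_1$ decays faster than every power of $t$. Thus $g-g_1$, extended by zero, is smooth and vanishes to infinite order on the circle. It is as small as we wish in $C^2$ if $t_0$ is large.

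For $t>t_0+1$ we have $\grad g(\Gamma(t))=G(t)$, whatever $B$ is. Hence $\varphi_g(\Gamma(t))=\Gamma(t+h(t))$. This gives \eqref{eq:normal}, where $T(t)$ is the normal block of $D\varphi_g$ from the frame at $t$ to the frame at $t+h(t)$.

We have $D\varphi_g=D_1R-\alpha D_2R\circ\Hess g$, where $D_1R$ and $D_2R$ are the horizontal and vertical derivatives of $R$ at $-\alpha G(t)$. In these frames both are $I+O(h)$, and neither depends on $B$. It follows that
\[
 T=\diag(1-\alpha\mu_a)-\alpha B+\mathcal E_0(t)+\mathcal E_1(t)[B],
\]
where the matrix $\mathcal E_0$ and the linear operator $\mathcal E_1$ are $O(h)$ with all derivatives. A symmetric matrix with zero diagonal is freely determined by its entries below the diagonal. For large $t$, the linear equations $T_{ab}=0$, $a>b$, therefore have a unique solution $B(t)$ of this kind. It is $O(h)$ with all derivatives, as required.
\end{proof}

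\begin{proof}[Proof of Theorem \ref{thm:rate}(2) and (3)]
Apply Lemmas \ref{lem:mix} and \ref{lem:spiral} with $\eta<\delta/3$ so small that $\|g-f\|_{C^2}<\eps$ and the circle $\sigma(\cdot,0)$ lies in $U$ and consists of strict saddles. From now on $o(1)$ refers to $t\to\infty$. We rescale the coordinates so that only the averages $\chi_a$ remain.

Let $P_a$ be a periodic function with $P_a'=\log(1-\alpha\mu_a)-\chi_a$. Put $A=1+\max_a\|P_a\|_\infty$ and $c_a=3A(n+a)$. For a parameter $\zeta\ge0$, define
\[
 \tau(t)=\int_0^t\frac{ds}{h(s)},\qquad W_a(t)=\exp\Bigl(\frac{P_a(t)-c_a}{h(t)}-\zeta\tau(t)\Bigr),\qquad w_a=\frac{y_a}{W_a(t)} .
\]
The choice of $c_a$ gives
\begin{equation}\label{eq:weights}
 W_a\le e^{-1/h},\qquad \frac{W_b^2}{W_a}\le e^{-1/h}\ \text{ for all }a,b,\qquad \frac{W_b}{W_a}\le e^{-1/h}\ \text{ for }b>a .
\end{equation}
Also $\ell_a:=h\,(\log W_a)'=P_a'-\zeta+O(t^{-1/2})$.

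Consider the region $\max_a|w_a|\le1$. There \eqref{eq:normal} and \eqref{eq:weights} give $t^+-t=h(t)(1+o(1))$. Hence
\[
 \frac{W_a(t^+)}{W_a(t)}=e^{P_a'(t)-\zeta+o(1)},\qquad \frac{T_{aa}(t)W_a(t)}{W_a(t^+)}=\Lambda_a+o(1),\qquad\Lambda_a:=e^{\chi_a+\zeta}.
\]
Since $T$ is upper triangular, \eqref{eq:weights} shows that all other terms in $y_a^+$ are $o(W_a)$. With $\Lambda=\diag(\Lambda_a)$, we obtain
\begin{equation}\label{eq:model}
 \tau^+=\tau+1+o(1),\qquad w^+=\Lambda w+o(1).
\end{equation}

Suppose $\kappa=0$, and take $\zeta=0$. Then all $\Lambda_a<1$. For large $t_1$, the open set $\{t>t_1,\ \max_a|w_a|<1\}$ lies in $U$, and by \eqref{eq:model} it is forward invariant. Along its orbits, $t_j\to\infty$, $t_{j+1}-t_j\to0$ and $y_j\to0$. Their limit set is therefore the whole circle. This proves part 3, and also part 2 in this case.

For the general case we need \eqref{eq:model} in $C^1$. We have $dt=h\,d\tau$ and $dy_a=W_a(dw_a+\ell_aw_a\,d\tau)$. The derivative bounds in Lemma \ref{lem:spiral} give
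\[
 dt^+=(1+h'+O(|y|))\,dt+O(1)\,dy,\qquad dy^+=(T+O(|y|))\,dy+(T'y+O(|y|^2))\,dt .
\]
Both $T$ and $T'$ are upper triangular. Using \eqref{eq:weights} again, we find
\[
 d\tau^+=d\tau+o(1),\qquad \frac{dy_a^+}{W_a(t^+)}=\Lambda_a(dw_a+\ell_aw_a\,d\tau)+o(1),
\]
where the errors are one-forms with coefficients $o(1)$ in $d\tau,dw$. Subtracting $\ell_a(t^+)w_a^+\,d\tau^+$ from the second identity gives $dw_a^+=\Lambda_a\,dw_a+o(1)$. Thus $D\varphi_g=\diag(1,\Lambda)+o(1)$ in the coordinates $(\tau,w)$.

Choose $0<\zeta<\delta/(3n)$ so that no $\Lambda_a$ equals one. Split $w=(w^u,w^s)$ according to whether $\Lambda_a>1$ or $\Lambda_a<1$. If there is no $w^u$, the preceding argument gives a trapped open set. Otherwise consider
\[
 \mathcal B=\{\tau\ge\tau_1,\ |w^u|\le1,\ |w^s|\le1\}\subset U
\]
with $\tau_1$ large. By \eqref{eq:model}, an orbit can leave $\mathcal B$ only by violating $|w^u|\le1$.

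Take a $C^1$ graph in $\mathcal B$ over the ball $|w^u|\le1$, of slope at most one. On it, the map $w^u\mapsto(w^u)^+$ is $C^1$-close to the expanding matrix $\Lambda^u$. It is therefore injective, its image covers the unit ball, and its Jacobian is at most
\[
 e^{\delta/3}\det\Lambda^u\le e^{\delta/3+\kappa+\eta+n\zeta}\le e^{\kappa+\delta}.
\]
The other diagonal entries of $\diag(1,\Lambda)$ are at most one. Hence the part of the image that lies in $\mathcal B$ is again a graph of slope at most one over the unit ball.

Start from a graph on which $(\tau,w^s)$ is constant, and iterate $m$ times. The points that remain in $\mathcal B$ occupy a fraction at least $e^{-(\kappa+\delta)m}$ of it. Integrating over $\tau\in[\tau_1,\tau_1+1]$ and $|w^s|\le1$ proves part 2.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Phase retrieval on the rank-one matrix manifold}
Let $X=xx^\top$ with $x\in\R^d$, $|x|=1$ and $d\ge4$. On the manifold of positive semidefinite matrices of rank one, the population loss of Gaussian phase retrieval is
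\[
 f(Z)=\tfrac32\|Z\|_F^2+\tfrac32-\|Z\|_F-2\langle Z,X\rangle .
\]
It is shown in \cite{HLZ} that $K=\{\|Z\|_F=\frac13,\ \langle Z,X\rangle=0\}$ is a strict critical submanifold of dimension $d-2$. The Hessian computed there has eigenvalues $-6$, $3$, and $0$ with multiplicity $d-2$. For $\alpha<1/3$ we obtain
\[
 \kappa(K)=\log(1+6\alpha).
\]
For fixed $d$, the empirical loss converges almost surely to $f$ in $C^2$ near $K$. By Theorem \ref{thm:rate}(1), one bound $Ce^{\delta m}(1+6\alpha)^{-m}$ therefore holds for all sufficiently large sample sizes. It does not depend on the number of empirical saddles into which $K$ breaks, or on how nearly degenerate they are.

\subsection{Rank-one tensor approximation}
Let $\mathcal T$ be a $d\times d\times d$ tensor with $d\ge2$. Assume that the matrix $\mathcal T(a)=\mathcal T(a,\cdot,\cdot)$ is nonzero for $a\ne0$, and consider
\[
 f(a,b,c)=\tfrac12\|a\otimes b\otimes c-\mathcal T\|_F^2,\qquad K=\{|a|=1,\ b=c=0\}\subset\R^{3d}.
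\]
Let $s_1(a)\ge\dots\ge s_d(a)$ be the singular values of $\mathcal T(a)$, and put $s_{d+1}=0$. On $K$ the Hessian has eigenvalues $\pm s_i(a)$ and $d$ further zeros. So $K$ is a flat set of strict saddles.

The spectrum is symmetric, so $k_-=0$ implies $k_+=3d$. Moreover $L_{3d}=\sum_i\log(1-\alpha^2s_i^2)<0$. Under \eqref{eq:step}, the set $K$ is therefore robustly escaped if and only if there is $k\le d$ with $s_k(a)>s_{k+1}(a)$ for every unit vector $a$.

This condition fails for every orthogonal tensor $\mathcal T=\sum_it_i\,e_i\otimes e_i\otimes e_i$ with $t_i>0$. Its singular values are the numbers $t_i|a_i|$, which are all equal for one choice of $a$, while the smallest vanishes for another. Thus this polynomial objective has a sphere of strict saddles that is not robustly escaped at any step size satisfying \eqref{eq:step}.

\subsection{A threshold in the step size}
On $\M=(\R/2\pi\mathbb Z)^2\times\R^2$, with $b>1$, let
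\[
 f(\theta,y)=\tfrac12(b\cos\theta_1-1)y_1^2-\tfrac12(b\cos\theta_1+1)y_2^2,\qquad K=\{y=0\}.
\]
The eigenvalues on $K$ are $-1\pm b\cos\theta_1,0,0$, so $\lambda_1\le-1$. They equal $(-1,-1,0,0)$ where $\cos\theta_1=0$, and $(-2,0,0,0)$ where $\cos\theta_1=1/b$. The only gaps are $0$ and $4$. For $\alpha<1/(b-1)$,
\[
 \kappa(K)=\max\bigl\{0,\ \log\bigl((1+\alpha)^2-\alpha^2b^2\bigr)\bigr\}.
\]
Hence $K$ is robustly escaped exactly when $\alpha<2/(b^2-1)$. Below this threshold, escape holds although no spectral gap isolates an unstable subspace. For large $b$, the threshold is much smaller than $1/\max_K\|H\|=1/(b+1)$. The saddle set and its Hessian are the same on both sides of it, so no condition that ignores the step size can characterize robust escape.

\section{Conclusion and future works}\label{sec:end}

We have characterized the compact sets of strict saddles that the PGD escapes robustly, on any Riemannian manifold and for any smooth retraction. The criterion is a determinant inequality on the cores of the set. On each core, the exponent $\kappa$ gives the exact worst-case rate.

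Three questions remain. First, our slow objectives are smooth but are close to $f$ only in $C^2$, and robustness in a stronger norm may obey a weaker criterion. Second, when $K$ is not flat, Theorem \ref{thm:crit} decides whether escape occurs, but $\kappa(K)$ is only proved to be a lower bound for the rate. Third, the constants in Theorem \ref{thm:rate}(1) come from compactness. Their dependence on the dimension would be needed to turn the rate into a complexity bound.

\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp. 531--547.
\bibitem{Ben} M. Bena\"im, \emph{Dynamics of stochastic approximation algorithms}, in S\'eminaire de Probabilit\'es XXXIII, Springer, 1999, pp. 1--68.
\bibitem{BB} J. Bochi and C. Bonatti, \emph{Perturbation of the Lyapunov spectra of periodic orbits}, Proc. Lond. Math. Soc., 105 (2012), pp. 1--48.
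\bibitem{BDP} C. Bonatti, L. J. D\'iaz, and E. R. Pujals, \emph{A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources}, Ann. of Math., 158 (2003), pp. 355--418.
\bibitem{BR} R. Bowen and D. Ruelle, \emph{The ergodic theory of Axiom A flows}, Invent. Math., 29 (1975), pp. 181--202.
\bibitem{Du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh, \emph{Gradient descent can take exponential time to escape saddle points}, in Advances in Neural Information Processing Systems, 2017.
\bibitem{HR} J. K. Hale and G. Raugel, \emph{Convergence in gradient-like systems with applications to PDE}, Z. Angew. Math. Phys., 43 (1992), pp. 63--124.
\bibitem{HLZ} T. Y. Hou, Z. Li, and Z. Zhang, \emph{Analysis of asymptotic escape of strict saddle sets in manifold optimization}, arXiv:1911.12518, 2019.
\bibitem{HKKM} Y.-P. Hsieh, M. R. Karimi, A. Krause, and P. Mertikopoulos, \emph{Riemannian stochastic optimization methods avoid strict saddle points}, arXiv:2311.02374, 2023.
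\bibitem{Lee19} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, \emph{First-order methods almost always avoid strict saddle points}, Math. Program., 176 (2019), pp. 311--337.
\bibitem{Lee16} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, \emph{Gradient descent only converges to minimizers}, in Conference on Learning Theory, 2016.
\bibitem{Mane} R. Ma\~n\'e, \emph{An ergodic closing lemma}, Ann. of Math., 116 (1982), pp. 503--540.
\bibitem{MHKC} P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher, \emph{On the almost sure convergence of stochastic gradient descent in non-convex problems}, arXiv:2006.11144, 2020.
\bibitem{MB25} A.-A. Mu\c sat and N. Boumal, \emph{Gradient descent avoids strict saddles with a simple line-search method too}, arXiv:2507.13804, 2025.
\bibitem{MB26} A.-A. Mu\c sat and N. Boumal, \emph{A non-autonomous center-stable set theorem for saddle avoidance in optimization}, arXiv:2603.02782, 2026.
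\bibitem{PdM} J. Palis and W. de Melo, \emph{Geometric Theory of Dynamical Systems}, Springer, 1982.
\bibitem{PP} I. Panageas and G. Piliouras, \emph{Gradient descent only converges to minimizers: non-isolated critical points and invariant regions}, in Innovations in Theoretical Computer Science, 2017.
\bibitem{Young} L.-S. Young, \emph{Some large deviation results for dynamical systems}, Trans. Amer. Math. Soc., 318 (1990), pp. 525--543.
\end{thebibliography}

\end{document}
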